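# ORACLE CONVERGENCE RATES FOR POSTERIOR DISTRIBUTIONS AND ADAPTIVE CREDIBLE BALLS

Claude

*Autonomous unpublished manuscript*

This paper seeks one prior whose posterior both converges at the adaptive rate and reports its own error reliably. For densities with respect to a nonatomic measure, and for any countable family of models satisfying a local entropy condition, we construct a prior that does not depend on the sample size. Up to a constant, its posterior attains the best trade-off between Kullback–Leibler bias and model complexity. Suppose in addition that the true density satisfies a polished tail condition and that one constant of the prior is large relative to the constant in that condition. Then, for large samples, the rate is also a lower bound, and credible balls cover the true density without being inflated. The same results hold for bounded regression functions with Gaussian errors of known variance and a nonatomic design.

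## 1. Introduction

General theorems on posterior convergence rates go back to Ghosal, Ghosh and van der Vaart (2000) and Shen and Wasserman (2001). Huang (2004) gave an adaptive version for sieve priors $\sum_j a_j\pi_j$, where $\pi_j$ is supported on a model $\mathcal F_j$ of complexity $\eta_j$. The squared rate in Theorem 1 of that paper is an approximation error plus $\eta_j/n$. Besides a local entropy bound in the sup norm, the theorem requires a comparison of metrics, a bound on a global covering number and an evenness condition on $\pi_j$. The global bound excludes the rate $n^{-1/2}$ in a fixed model of positive dimension, and the Haar example of that paper loses a logarithmic factor.

Later general theorems include those of Lember and van der Vaart (2007), Ghosal, Lember and van der Vaart (2008) and Han (2021). They let the prior depend on $n$ or assume prior mass conditions. Birgé (2015) treated a single model. Exact adaptive rates for particular smoothness scales were obtained by Gao and Zhou (2016), with a prior independent of $n$, and by Hoffmann, Rousseau and Schmidt-Hieber (2015).

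An upper bound on the rate does not prevent the posterior from being too concentrated, so it does not show that credible sets contain the truth. Adaptive confidence balls require some restriction on the truth [Robins and van der Vaart (2006)]. Szabó, van der Vaart and van Zanten (2015) introduced the polished tail condition for this purpose. They and Belitser (2017) obtained coverage in Gaussian sequence models after multiplying the credible radius by a constant. Ray (2017) obtained coverage in white noise by using weaker norms.

The work closest to ours is Rousseau and Szabó (2020), on general sieve priors. Their complexity term contains a factor $\log n$. Their balls are also inflated by a factor of order $\sqrt{\log n}$, which they show to be necessary in a regression example. The preprint *Adaptive deep credible sets* (2026) builds a Gaussian perturbation into the prior and obtains coverage with a fixed inflation.

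Here we strengthen Huang's theorem in two ways, for a nonatomic dominating measure. First, under a weaker form of the local entropy assumption alone, we obtain an oracle inequality for all $n$, with no logarithmic term. Second, under a polished tail condition and for large $n$, a suitably tuned version of the same prior has a matching lower bound and uninflated credible balls that cover. Unlike Huang, we prescribe the prior, and it is supported near the models rather than on them. This cannot be avoided in general: for Haar models, every fixed prior that charges a model loses a factor $\log\log n$ in squared risk (Lemma 4).

The setup is as follows. We observe a random sample $Z_1,\dots,Z_n$ from a density $p_{f_o}$ with respect to a $\sigma$-finite measure $\mu$. Put $L_n(f)=\prod_i p_f(Z_i)/p_{f_o}(Z_i)$. For a prior $\tilde\pi$, the posterior is

$$\tilde\pi_n(A)=\frac1{V_n}\int_A L_n\,d\tilde\pi,\qquad V_n=\int L_n\,d\tilde\pi. \tag{1}$$

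The models $\mathcal F_j$ are nonempty and indexed by a countable set $J$. Expectations are under $f_o$ unless indicated otherwise. Balls are closed, and a *dyadic* number is an integer power of 2.

Section 2 gives the theorem for density estimation and two examples. Section 3 treats regression. All proofs are in Section 4.

## 2. Density estimation

### 2.1. Theorem

In this section $p_f=f$, the measure $\mu$ is nonatomic, and $d(f,g)=\|\sqrt f-\sqrt g\|_2$ is the Hellinger distance. Let

$$D(f\|g)=\int f\log\frac fg\,d\mu,\quad V(f\|g)=\int f\Big(\log\frac fg\Big)^2d\mu,\quad \chi^2(f,g)=\int\frac{(f-g)^2}g\,d\mu .$$

Recall that $d^2\le D\le\chi^2$. We make one assumption on the models.

**Assumption 1.** For each $j$ there are a number $m_j\ge1$ and finite sets $T_j(r)\subset\mathcal F_j$, indexed by dyadic $r\le1$, such that:

(i) every $g\in\mathcal F_j$ has $\chi(g,y)\le r$ for some $y\in T_j(r)$;

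(ii) every $d$-ball of radius $8r$ contains at most $e^{m_j}$ points of $T_j(r)$.

Choose $C_j\ge0$ with $\sum_je^{-C_j}\le1$, and integers $\eta_j\ge m_j+C_j$. With $\min\emptyset=\infty$, define

$$H(f,t)=\min\{\eta_j: d(f,\mathcal F_j)<t\},\qquad \Phi(f,r)=\int_r^2H(f,t)\frac{dt}t, \tag{2}$$

and set $\Phi(f,r)=0$ for $r\ge2$. Thus $\Phi$ charges each scale with the complexity of the simplest model that is close to $f$ at that scale.

We will use the following consequence of Lyapunov's convexity theorem. Given finitely many integrable functions and an integer $k\ge1$, the sample space can be split into $k$ measurable sets, each carrying the fraction $1/k$ of the integral of each function. It allows us to move any density slightly away from all the models.

**Lemma 1.** *Under Assumption 1, for every density $f$ and dyadic $r\le1$ there is a density $f^{[r]}$ with $|f^{[r]}-f|\le rf/16$ and*

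$$H(f^{[r]},t/320)\ge2H(f^{[r]},t)\qquad\text{for }0<t\le r. \tag{3}$$

We now specify the prior. Fix a dyadic $K\ge4$. A *site* is a triple $s=(j,r,y)$ with $j\in J$, dyadic $r\le K^{-2}$ and $y\in T_j(r)$. For a site, put

$$\tau=Kr,\qquad N=K^4\eta_j,\qquad \mathcal G_s=\{y\}\cup\bigcup_{i:\,\eta_i\le K\eta_j}T_i(r/16).$$

Then $\tau\le1/4$, $\tau^2\le r$, and $\mathcal G_s$ is finite. Split the sample space into $2N$ sets $E_1^\pm,\dots,E_N^\pm$ that share $\int\sqrt{yg}\,d\mu$ equally, for every $g\in\mathcal G_s$. Let $\psi_i=1_{E_i^+}-1_{E_i^-}$ and

$$f_u=y\Big(1+\tau\sum_{i=1}^Nu_i\psi_i\Big). \tag{4}$$

Set $u_i=1$ for $i\le N/K^2$. Let the other coordinates, called *free*, be independent symmetric signs. Let $\pi_s$ be the distribution of $f_u^{[r]}$. The prior is

$$\tilde\pi=\alpha\sum_sw_s\pi_s,\qquad w_s=\exp\{-8\eta_j-8\Phi(y,r)\}, \tag{5}$$

where $\alpha$ is a normalizing constant. Lemma 6 below shows that $\sum_s w_s\le1$.

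The oracle rate is given by

$$\varepsilon_n^2=\inf_{j\in J}\inf_{g\in\mathcal F_j}\Big\{D(f_o\|g)+\frac{\eta_j}n\Big\}. \tag{6}$$

For the lower bound and for coverage we need a condition on $f_o$. Let $b(t)$ and $B(t)$ be the infima of $d(f_o,g)$ and $\chi(f_o,g)$, respectively, over $g\in\bigcup_{\eta_j\le t}\mathcal F_j$.

**Assumption 2** (polished tail with constant $R\ge1$).

$$B(Rt)\le b(t)/2\qquad\text{for all }t\ge\min_j\eta_j. \tag{7}$$

**Theorem 1.** *Suppose that $\mu$ is nonatomic and Assumption 1 holds. Let $\tilde\pi$ be the prior (5).*

*(a) There is a constant $C$, depending only on $K$, such that for every $n$ and every density $f_o$ with $\varepsilon_n<\infty$,*

$$E\int d^2(f,f_o)\,d\tilde\pi_n(f)\le C\varepsilon_n^2. \tag{8}$$

*If $\max(D(f_o\|g),V(f_o\|g))+\eta_j/n\le\varepsilon^2$ for some $j$ and $g\in\mathcal F_j$, then, outside an event of probability at most $5/(n\varepsilon^2)$,*

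$$\tilde\pi_n\{d(f,f_o)>C\varepsilon\}\le e^{-n\varepsilon^2}. \tag{9}$$

*(b) For every $R\ge1$ there are positive constants $K_0,c,C$, depending only on $R$, with the following property. Suppose that $K\ge K_0$, Assumption 2 holds and $\varepsilon_n\le c/K^2$. Then, outside an event of probability at most $7e^{-n\varepsilon_n^2}$,*

$$\tilde\pi_n\{cK\varepsilon_n\le d(f,f_o)\le CK\varepsilon_n\}\ge1-e^{-n\varepsilon_n^2} \tag{10}$$

*and*

$$\tilde\pi_n(\mathcal B)\le e^{-n\varepsilon_n^2}\quad\text{for every ball }\mathcal B\not\ni f_o\text{ of radius at most }cK^2\varepsilon_n. \tag{11}$$

*Outside the same event, for every level $\gamma\in(e^{-n\varepsilon_n^2},1-e^{-n\varepsilon_n^2}]$, the smallest ball around the posterior mean with posterior probability at least $\gamma$ contains $f_o$. Its radius lies between $cK\varepsilon_n/2$ and $2CK\varepsilon_n$.*

The proof is in Section 4.1.

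Note:

1. Assumption 1 of Huang (2004) says that, for $\delta\le0.0056r$, a Hellinger ball of radius $r$ in $\mathcal F_j$ is covered by $(A_jr/\delta)^{m_j'}$ balls of radius $\delta$ for the distance $\|\log f-\log g\|_\infty$. It implies our Assumption 1. Indeed, let $T_j(r)$ be a maximal $r/2$-separated set for that distance. Then (i) holds. Radius $16r$ and $\delta=0.08r$ give (ii) with $m_j=\max\{1,m_j'\log(200A_j)\}$. So (9) gives the conclusion of Huang's Theorem 1, for our prior, without Assumptions 3–5 of that paper.

2. When $B\le C'b$, Assumption 2 is, up to the value of $R$, the general polished tail condition of Rousseau and Szabó (2020), imposed for all dimensions. They need it only up to the oracle dimension. If (7) holds only for $t\ge\eta_0$, with $\eta_0$ an integer, replace $\eta_j$ by $\max(\eta_j,\eta_0)$.

3. This replacement also ensures $n\varepsilon_n^2\ge\eta_0$. Moreover, (7) implies $\varepsilon_n\to0$ uniformly in $f_o$. Hence, if $K\ge K_0$ and $7e^{-\eta_0}\le\min(\gamma,1-\gamma)$, the $\gamma$-credible ball has coverage at least $\gamma$ for all large $n$, uniformly over the class (7). The balls are conservative, and we make no claim that the posterior is easy to compute.

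4. Several ingredients are borrowed. Local entropy is due to Le Cam (1973), and Birgé (2006) used it to obtain oracle inequalities for non-Bayesian estimators. Priors on nets appear in Ghosal, Ghosh and van der Vaart (2000). Summing square roots of prior weights follows Barron and Cover (1991) and Walker (2004). The weights (5) were suggested by the doubling measures of Vol'berg and Konyagin (1988), and Lemma 1 by Bernstein's lethargy theorem. Perturbations like (4) are known to be hard to detect [Ingster and Suslina (2003)]. Here they widen the posterior by the factor $K$, at a cost in likelihood that does not depend on $K$.

### 2.2. Example: spline basis

Let $\mu$ be Lebesgue measure on $[0,1]$. For $j=(k,q,L)$, with integers $k\ge0$ and $q,L\ge1$, let $\mathcal F_j$ consist of the densities $f$ such that $|\log f|\le L$ and $\log f$ is a spline of order $q$ with $k$ equally spaced interior knots.

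**Lemma 2.** *Assumption 1 holds, and one may take $\eta_j=9L(k+q)$. Then:*

- *$\varepsilon_n=O(n^{-\beta/(1+2\beta)})$ if $\log f_o$ is Hölder of any order $\beta>0$;*
- *$\varepsilon_n=O(\sqrt{(\log n)/n})$ if $\log f_o$ is analytic on a neighborhood of $[0,1]$;*
- *$\varepsilon_n=O(n^{-1/2})$ if $f_o$ belongs to one of the models.*

*In the first case, Assumption 2 holds for some $R$ if $\inf_{t\ge9}t^\beta b(t)>0$.*

Thus one prior attains all three rates. The spline example of Huang (2004) gives the first, for integer $\beta$.

### 2.3. Example: Haar basis

For $j=(l,L)$, with integers $l\ge0$ and $L\ge1$, let $\mathcal F_j$ consist of the densities on $[0,1]$ that are constant on each of $2^l$ equal bins and satisfy $|\log f|\le L$. Let $P_l$ be the $L_2$ projection onto the first $2^l$ Haar functions, and put $e_l=\|\log f_o-P_l\log f_o\|_2$.

**Lemma 3.** *Assumption 1 holds, and one may take $\eta_j=9L2^l$. Suppose that $|\log f_o|\le M_0$ for a positive integer $M_0$. If $e_l=O(2^{-l\beta})$ with $\beta>0$, then $\varepsilon_n=O(n^{-\beta/(1+2\beta)})$. If $e_{l+l_0}\le e_l/2$ for all $l\ge0$, then Assumption 2 holds with $R$ depending only on $l_0$ and $M_0$.*

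This removes the factor $(\log n)^{1/2}$ from the Haar example of Huang (2004). The next lemma shows that no fixed sieve prior on these models satisfies (8).

**Lemma 4.** *Let $\pi'$ be any Borel prior on the densities on $[0,1]$, not depending on $n$, with posterior $\pi_n'$. If $\pi'(\mathcal F_{(l,L)})>0$, then*

$$\limsup_{n\to\infty}\frac n{\log\log n}\ \sup_{f_o\in\mathcal F_{(l+1,L+1)}}E\int d^2(f,f_o)\,d\pi_n'(f)\ge\frac1{32}.$$

For related conflicts between identifying a model and estimating at the best rate, see Yang (2005) and van der Pas and Grünwald (2018).

## 3. Regression

### 3.1. Theorem

Now $Z_i=(X_i,Y_i)$ and $Y_i=f_o(X_i)+\sigma\xi_i$. The $\xi_i$ are standard normal and independent of the $X_i$, and $\sigma$ is known. The design distribution $\mu_X$ is known and nonatomic, and $d$ is the $L_2(\mu_X)$ distance. We suppose that $f_o$ and all members of the models are bounded in absolute value by a known constant. After rescaling $Y$, this constant is $1/2$.

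In Assumptions 1 and 2, replace $\chi$ by $d$. In (6), replace $D$ by $d^2$. Lemma 1 then holds with the bound $|f^{[r]}-f|\le r/16$; see Section 4.4.

The prior is again (5), with two changes. The sets $E_i^\pm$ partition the design space and share equally the mass of $\mu_X$ and each integral $\int(y-g)\,d\mu_X$, $g\in\mathcal G_s$. Formula (4) becomes $f_u=y+\tau\sum_iu_i\psi_i$.

**Theorem 2.** *In this setting, suppose that the modified Assumption 1 holds. Then part (a) of Theorem 1 holds, with $d^2(f_o,g)$ in place of $\max(D,V)$, and part (b) holds with the modified Assumption 2. The constants may also depend on the rescaled $\sigma$.*

Only $L_2$ entropy is needed here, whereas Theorem 2 of Huang (2004) uses coverings in the sup norm.

### 3.2. An example

**Lemma 5.** *Let $\mu_X$ be any nonatomic distribution on $[0,1]$. For $j=(k,q)$, let $\mathcal F_j$ consist of the splines of order $q$ with $k$ equally spaced interior knots that are bounded by $1/2$. Then the modified Assumption 1 holds, and one may take $\eta_j=5(k+q)$. If $|f_o|\le1/2$ and $f_o$ is Hölder of order $\beta>0$, then $\varepsilon_n=O(n^{-\beta/(1+2\beta)})$. If also $\inf_{t\ge5}t^\beta b(t)>0$, the modified Assumption 2 holds for some $R$.*

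## 4. Proofs

### 4.1. Proof of Theorem 1

We bound $V_n$ from below using one site, and bound the numerators by summing over all sites. By (2) and a change of variable,

$$H(g,t+\delta)\le H(f,t),\qquad\Phi(g,r+\delta)\le\Phi(f,r)\qquad\text{if }d(f,g)\le\delta. \tag{12}$$

The first lemma concerns the weights.

**Lemma 6.** *For every $f$ and every dyadic $a\le2$,*

$$\sum_{s:\ r\le a,\ d(y,f)\le a}\exp\{-3[\eta_j+\Phi(y,r)-\Phi(y,a)]\}\le1.$$

**Proof.** Sites with $r=a$ contribute at most $\sum_je^{m_j-3\eta_j}\le e^{-2}$.

Put $a_l=2^{-l}a$, and consider a site in the sum with $r=a_i$, $i\ge1$. For $1\le l<i$, choose $j_l$ with $\eta_{j_l}=H(y,a_l)$ and $y_l\in T_{j_l}(a_l)$ with $d(y,y_l)\le2a_l$. Set $y_0=f$ and $(j_i,y_i)=(j,y)$. Then $d(y_{l-1},y_l)\le6a_l$ for $1\le l\le i$. Since $H(y,\cdot)$ is nonincreasing and $2/\log2<3$,

$$2\sum_{l=1}^i\eta_{j_l}\le3[\eta_j+\Phi(y,r)-\Phi(y,a)].$$

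The chain $(j_l,y_l)_{1\le l\le i}$ determines the site. Given $y_{l-1}$ and $j_l$, there are at most $e^{m_{j_l}}$ choices of $y_l$. So the sites with $r=a_i$ contribute at most $(\sum_je^{m_j-2\eta_j})^i\le e^{-i}$. Finally, $e^{-2}+\sum_{i\ge1}e^{-i}<1$. ∎

The second lemma collects what we need about the components of the prior. Write $M_s=\int L_n\,d\pi_s$ and $q_s=\max\{r,d(y,f_o)\}$.

**Lemma 7.** *There are absolute positive constants $c_0,C_0$ such that the following hold for every site $s=(j,r,y)$.*

*(i) The distribution $\pi_s$ has at most $2^N$ atoms. Each atom $f$ satisfies*

$$\tau/4\le d(f,y)\le2\tau,\qquad\chi^2(p_f,p_y)\le C_0\tau^2,\qquad EL_n(f)^{1/2}\le e^{-c_0nd^2(f,f_o)}.$$

*(ii) For every unit vector $v\in L_2(\mu)$ and every $t>0$,*

$$\pi_s\{\langle\sqrt f-\sqrt y,v\rangle>(3+t)r\}\le\exp(-K^2\eta_jt^2/2).$$

*(iii) If $d(g,f_o)\le3q_s/16$ for some $g\in\mathcal G_s$, then $EM_s^{1/2}\le\exp(-c_0nq_s^2/16)$.*

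*(iv) If $\chi(g,y)\le r$ and $nr^2\le\eta_j$, then for $x>0$, with probability at least $1-3e^{-x}$,*

$$M_s\ge L_n(g)^8\exp(-C_0\eta_j-7x).$$

The proof is deferred to Section 4.1.2. It is essential that the bounds in (iii) and (iv) do not involve $K$.

*Bounds common to both parts.* Suppose that $\varepsilon\le K^{-2}$ and that $g_*\in\mathcal F_{j_*}$ satisfies

$$D(f_o\|g_*)+\eta_*/n\le\varepsilon^2,\qquad\text{where }\eta_*=\eta_{j_*}.$$

In particular $n\varepsilon^2\ge1$. Let $r_*$ be the dyadic number with $r_*^2\le\eta_*/n<4r_*^2$. Choose $y_*\in T_{j_*}(r_*)$ with $\chi(g_*,y_*)\le r_*$. Then $(j_*,r_*,y_*)$ is a site, and $d(y_*,f_o)\le2\varepsilon$. Call its weight $w_*$. By Lemma 7(iv), with probability at least $1-3e^{-x}$,

$$V_n\ge\alpha w_*L_n(g_*)^8\exp(-C_0n\varepsilon^2-7x). \tag{13}$$

For a site $s$, let $a=a(s)$ be the smallest dyadic number not less than $\max(q_s,\varepsilon)$. Then $a\le2$. Put

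$$\Delta_s=\eta_j+\Phi(y,r)-\Phi(y,a)\ge\eta_j,\qquad\Gamma(a)=\Phi(y_*,r_*)-\Phi(y_*,4a).$$

We have $1\le H(y_*,\cdot)\le\eta_*$, and

$$\eta_*\log(\varepsilon/r_*)\le\eta_*\log2+\tfrac12(n\varepsilon^2-\eta_*)\le n\varepsilon^2.$$

It follows that, for $t\ge\varepsilon$,

$$\eta_*\log\frac t{r_*}\le n\varepsilon^2\log\frac{et}\varepsilon,\qquad\log\frac a{r_*}\le\Gamma(a)\le n\varepsilon^2\log\frac{11a}\varepsilon. \tag{14}$$

Since $d(y,y_*)\le3a$, (12) gives $\Phi(y_*,4a)\le\Phi(y,a)$. Hence

$$(w_s/w_*)^{1/2}\le\exp\{4n\varepsilon^2+4\Gamma(a)-4\Delta_s\}.$$

Use subadditivity of the square root, and Lemma 6 with $f=f_o$. For any nonnegative random variables $U_s$, we obtain

$$E\Big(\sum_s\frac{w_s}{w_*}U_s\Big)^{1/2}\le e^{4n\varepsilon^2}\sum_ae^{4\Gamma(a)}\sup_{s:\,a(s)=a}e^{-\Delta_s}EU_s^{1/2}, \tag{15}$$

where $a$ runs over the dyadic numbers in $[\varepsilon,2]$.

*Proof of (a).* In this part, $C$ denotes constants depending only on $K$. If $\varepsilon_n<\infty$, some atom of the prior is positive $f_o$-almost everywhere, so the posterior is well defined. Put $c_1=c_0/(4K^4)$ and

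$$U_s=\int e^{c_1nd^2(f,f_o)}L_n(f)\,d\pi_s(f).$$

Fix $s$, and let $\rho$ be the distance from $f_o$ to the nearest atom of $\pi_s$. Split the atoms into two groups.

Atoms with $c_0nd^2(f,f_o)\le4N$ have $c_1nd^2(f,f_o)\le\eta_j$. If there are any, their contribution to $EU_s^{1/2}$ is at most $e^{\eta_j/2}\le e^{\eta_j-c_1n\rho^2/2}$. By Lemma 7(i), the remaining atoms contribute at most

$$2^N\max_f e^{-3c_0nd^2(f,f_o)/4}\le e^{-c_0n\rho^2/2},$$

where the maximum is over those atoms. Therefore

$$e^{-\Delta_s}EU_s^{1/2}\le2e^{-c_1n\rho^2/2}. \tag{16}$$

The distance $\rho$ can be much smaller than $a$. We use Lemma 1 to show that nevertheless, with $\bar\rho=\max(\rho,\varepsilon)$,

$$\Gamma(a)\le n\varepsilon^2\log(C\bar\rho/\varepsilon). \tag{17}$$

Let $f$ be the nearest atom, and put $r'=\max(r,6\bar\rho)$. Since $d(y,f_o)\le\bar\rho+2Kr$, we have $4a\le18Kr'$. Thus

$$\Gamma(a)\le\eta_*\log\frac{6\bar\rho}{r_*}+\int_{6\bar\rho}^{r'}H(y_*,t)\frac{dt}t+\eta_*\log(18K).$$

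The integral vanishes unless $r'=r$. We have $d(f,y_*)\le3\bar\rho$. Also $H(f,3\bar\rho)\le\eta_*$, because $d(f,g_*)\le2\bar\rho$. If $6\bar\rho\,320^i\le t\le r$ for an integer $i\ge0$, then (12) and (3) give

$$H(y_*,t)\le H(f,3\bar\rho\,320^i)\le2^{-i}\eta_*.$$

So the integral is at most $2\eta_*\log320$, and (17) follows from (14).

By (17), $5\Gamma(a)\le Cn\varepsilon^2+c_1n\rho^2/2$. With (16) and the lower bound in (14), this shows that the right side of (15) is at most $e^{Cn\varepsilon^2}\sum_a2r_*/a\le4e^{Cn\varepsilon^2}$. Markov's inequality and (13) now give, with probability at least $1-4e^{-x}$,

$$\log\int e^{c_1nd^2(f,f_o)}d\tilde\pi_n(f)\le-8\log L_n(g_*)+Cn\varepsilon^2+9x. \tag{18}$$

To obtain (8), take $\varepsilon^2=2\varepsilon_n^2$ and integrate the tail bound (18). Then use $E[-\log L_n(g_*)]\le n\varepsilon^2$, and Jensen's inequality on the left side.

To obtain (9), take $g_*=g$ and $x=n\varepsilon^2$. By Chebyshev's inequality, $-\log L_n(g_*)\le2n\varepsilon^2$ outside an event of probability at most $1/(n\varepsilon^2)$. Markov's inequality under $\tilde\pi_n$ then gives (9).

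If $\varepsilon>K^{-2}$, both assertions hold for large $C$ because $d$ is bounded.

*Proof of (b).* In this part, all constants depend only on $R$, and not on $K$. Since $b\le B$, iteration of (7) gives

$$b(R^lt)\le B(R^lt)\le2^{-l}b(t),\qquad l\ge1. \tag{19}$$

Put $\varepsilon=2\sqrt R\,\varepsilon_n$. This is at most $K^{-2}$ if $c\le1/(2\sqrt R)$. Apply (7) at $t=\eta_j$, for a pair $(j,g)$ with $D(f_o\|g)+\eta_j/n<2\varepsilon_n^2$. It yields $j_*$ and $g_*\in\mathcal F_{j_*}$ with

$$\chi^2(f_o,g_*)+\eta_*/n\le\varepsilon^2.$$

Then $EL_n(g_*)^{-1}\le e^{n\varepsilon^2}$. By Markov's inequality and (13), with $C_1=C_0+23$,

$$V_n\ge\alpha w_*e^{-C_1n\varepsilon^2}$$

outside an event of probability at most $4e^{-n\varepsilon^2}$.

Call a family $(U_s)$ *negligible* if the right side of (15) is at most $e^{-(C_1+3)n\varepsilon^2}$. For such a family, outside one more event of probability at most $e^{-n\varepsilon^2}$,

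$$\frac\alpha{V_n}\sum_sw_sU_s\le e^{-4n\varepsilon^2}\le\tfrac13e^{-n\varepsilon^2}. \tag{20}$$

We exhibit three negligible families.

*Step 1: distant or coarse sites.* Let $\Lambda\ge2$ and $U_s=(a/\varepsilon)^2M_s1\{a>\Lambda\varepsilon\}$. If $a>\Lambda\varepsilon$, then $q_s>a/2$. For $K\ge R^4$, (19) gives

$$b(K\eta_j)\le b(\eta_j)/16\le q_s/16.$$

So some model of complexity at most $K\eta_j$ has a point within $q_s/8$ of $f_o$. Hence $\mathcal G_s$ has a point within $3q_s/16$ of $f_o$. By Lemma 7(iii), (14) and $n\varepsilon^2\ge1$, the right side of (15) is at most

$$\Big[\sum_{a>\Lambda\varepsilon}(30a/\varepsilon)^5\exp\{-c_0a^2/(64\varepsilon^2)\}\Big]^{n\varepsilon^2}.$$

Fix $\Lambda$ so large that the family is negligible.

We record two facts for the remaining steps. First, by (14), there is a constant $C_2$ such that a family vanishing for $a>\Lambda\varepsilon$ is negligible whenever

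$$e^{-\Delta_s}EU_s^{1/2}\le e^{-C_2n\varepsilon^2}\qquad\text{for all }s. \tag{21}$$

Second, there is a constant $\kappa>0$ such that

$$H(f_o,(\Lambda+1)\varepsilon)\ge\kappa n\varepsilon^2. \tag{22}$$

To see this, choose $l$ with $2^l\ge4\sqrt R(\Lambda+1)$. If $d(f_o,\mathcal F_j)<(\Lambda+1)\varepsilon$, then $B(R^l\eta_j)\le\varepsilon_n/2$ by (19). Definition (6) gives $\varepsilon_n^2\le\varepsilon_n^2/4+R^l\eta_j/n$, which proves (22).

*Step 2: fine sites.* Let $0<\lambda<1$ and $U_s=M_s1\{a\le\Lambda\varepsilon,\ r<\lambda\varepsilon\}$. For these sites, (12) and (22) give

$$\Delta_s\ge H(y,\varepsilon)\log(1/\lambda)\ge\kappa n\varepsilon^2\log(1/\lambda).$$

Since $EM_s^{1/2}\le1$, we can fix $\lambda$ so that (21) holds.

*Step 3: the remaining sites.* Call a site *central* if $a\le\Lambda\varepsilon$ and $r\ge\lambda\varepsilon$. A central site has $\eta_j\ge\kappa n\varepsilon^2$, by (22). For $t>0$, put $A=(4+t)\Lambda$. For a unit vector $v$, put

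$$\mathcal H_v=\{f:\langle\sqrt f-\sqrt{f_o},v\rangle>A\varepsilon\}.$$

For a central site, Lemma 7(ii) and the Cauchy–Schwarz inequality give, simultaneously for all $v$,

$$\int_{\mathcal H_v}L_n\,d\pi_s\le U_s:=e^{-K^2\eta_jt^2/4}\Big(\int L_n^2\,d\pi_s\Big)^{1/2}.$$

Set $U_s=0$ for the other sites. By Cauchy–Schwarz again and Lemma 7(i), with $0/0=0$,

$$E\Big(\int L_n^2\,d\pi_s\Big)^{1/2}\le\Big(EL_n(y)\cdot E\int\frac{L_n(f)^2}{L_n(y)}\,d\pi_s(f)\Big)^{1/2}\le e^{C_0n\tau^2/2}.$$

Since $\tau\le K\Lambda\varepsilon$,

$$EU_s^{1/2}\le\exp\{-K^2n\varepsilon^2(\kappa t^2/8-C_0\Lambda^2/4)\}.$$

Fix $t$ so that $\kappa t^2/8-C_0\Lambda^2/4\ge C_2$. Then (21) holds, and $A$ does not depend on $K$.

*Step 4: conclusion.* Outside an event of probability at most $7e^{-n\varepsilon^2}$, (20) holds for all three families. Consider the joint posterior of $(s,f)$. For every unit vector $v$, it gives probability at least $1-e^{-n\varepsilon^2}$ to

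$$\{s\text{ is central and }f\notin\mathcal H_v\}. \tag{23}$$

By Lemma 7(i), every atom of every site has $d(f,f_o)\le3Ka$. If $K\ge8\Lambda/\lambda$, every atom of a central site has

$$d(f,f_o)\ge\lambda K\varepsilon/4-\Lambda\varepsilon\ge\lambda K\varepsilon/8.$$

This proves (10). Step 1 also gives

$$\int d^2(f,f_o)\,d\tilde\pi_n(f)\le9K^2(\Lambda^2+1)\varepsilon^2. \tag{24}$$

Now let $\mathcal B$ have center $g$ and radius $\rho<d(g,f_o)$. Put $v=(\sqrt g-\sqrt{f_o})/d(g,f_o)$. Suppose that $f\in\mathcal B$ for some pair $(s,f)$ in (23), with $f$ an atom of $\pi_s$. Write $\delta=d(f,f_o)$. Expanding the inequality $d^2(f,g)<d^2(f_o,g)$ gives

$$\delta^2<2d(g,f_o)\langle\sqrt f-\sqrt{f_o},v\rangle\le2(\rho+\delta)A\varepsilon.$$

If $K\ge32A/\lambda$, then $\delta\ge4A\varepsilon$, and so

$$\rho>\frac{\delta^2}{4A\varepsilon}\ge\frac{\lambda^2K^2\varepsilon}{256A}.$$

A ball of smaller radius that misses $f_o$ therefore contains no such $f$. This proves (11).

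Finally, $d^2(\cdot,f_o)$ is convex. By (24), after enlarging $C$, the posterior mean is within $CK\varepsilon_n$ of $f_o$. By (10), the $\gamma$-credible ball has radius at most $2CK\varepsilon_n$. This is at most $cK^2\varepsilon_n$ when $K\ge2C/c$, so the ball contains $f_o$ by (11). By (10), it also contains a point at distance at least $cK\varepsilon_n$ from $f_o$. This gives the lower bound on its radius. ∎

#### 4.1.1. Proof of Lemma 1

For $|x|\le1$, let

$$\varphi(x)=\tfrac12(\sqrt{1+x}+\sqrt{1-x})\le1-x^2/8.$$

Put $\delta_i=8^{-i}r/32$ and $f_0=f$. Given $f_i$, let $h_i=H(f_i,3\delta_i)$. Let $\mathcal G$ consist of $f_i$ and, if $h_i<\infty$, of all points of the sets $T_j(\delta_{i+1})$ with $\eta_j\le2h_i$. By Lyapunov's theorem there is a function $\zeta_i$ with values $\pm1$ such that $\int\zeta_i\sqrt{f_ig}\,d\mu=0$ for all $g\in\mathcal G$. Then $f_{i+1}=f_i(1+\delta_i\zeta_i)$ is a density.

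Since $\sum_i\delta_i=r/28$, the $f_i$ converge to a density $f^{[r]}$ with $|f^{[r]}-f|\le rf/16$. Also $d(f_i,f^{[r]})\le2\delta_i$. We claim that

$$H(f^{[r]},\delta_{i+1})\ge2H(f^{[r]},5\delta_i). \tag{25}$$

If $h_i=\infty$, the left side is infinite by (12). Otherwise, for $g\in\mathcal G$,

$$\int\sqrt{f_{i+1}g}\,d\mu=\varphi(\delta_i)\int\sqrt{f_ig}\,d\mu\le1-\delta_i^2/8,$$

so $d(f_{i+1},g)\ge4\delta_{i+1}$. Hence $d(f^{[r]},\mathcal F_j)\ge\delta_{i+1}$ whenever $\eta_j\le2h_i$. The left side of (25) thus exceeds $2h_i$, and $h_i\ge H(f^{[r]},5\delta_i)$ by (12).

Given $t\le r$, take the smallest $i$ with $5\delta_i\le t$. Then $t/320\le\delta_{i+1}$, and (3) follows from (25). ∎

#### 4.1.2. Proof of Lemma 7

We take $c_0=1/2$ and $C_0=63$.

(i) We have $d^2(f_u,y)=2-2\varphi(\tau)\ge\tau^2/4$. Also $d(f_u^{[r]},f_u)\le r/16$ and $|f_u^{[r]}-y|\le2\tau y$. These give the first two bounds. The third follows from $EL_n(f)^{1/2}=(1-d^2(f,f_o)/2)^n$.

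(ii) Write $\sqrt{f_u}=\sqrt y\,\{\varphi(\tau)+\omega\sum_iu_i\psi_i\}$. Here $0\le\omega\le\tau$ and $0\le1-\varphi(\tau)\le\tau^2\le r$. The functions $\sqrt y\,\psi_i$ are orthogonal, with squared norm $1/N$. So the fixed coordinates contribute a vector of norm at most $\tau/K=r$. Therefore

$$\big\langle\sqrt{f_u^{[r]}}-\sqrt y,v\big\rangle\le3r+\omega\sum_{i\text{ free}}u_i\langle\sqrt y\,\psi_i,v\rangle.$$

The squares of the coefficients of the signs sum to at most $\tau^2/N=r^2/(K^2\eta_j)$. Hoeffding's inequality gives the result.

(iii) Let $F$ be any mixture of the atoms $f_u^{[r]}$, and let $F'$ be the same mixture of the $f_u$. Then $|F-F'|\le rF'/16$, so $d(F,F')\le r/16$. The density $F'$ has the form (4), with coefficients $\bar u_i\in[-1,1]$ that equal 1 at the fixed coordinates. By the choice of the partition,

$$\int\sqrt{F'g}\,d\mu=\frac1N\sum_i\varphi(\tau\bar u_i)\int\sqrt{yg}\,d\mu\le\Big(1-\frac{r^2}8\Big)\int\sqrt{yg}\,d\mu.$$

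Thus $d(F',g)\ge\max\{d(y,g),r/2\}\ge q_s/2$, and so $d(F,f_o)\ge q_s/4$.

Now $M_s=\prod_{t=1}^nF_t(Z_t)/f_o(Z_t)$, where the predictive density $F_t$ is such a mixture and depends only on $Z_1,\dots,Z_{t-1}$. Successive conditioning gives $EM_s^{1/2}\le(1-q_s^2/32)^n$.

(iv) Let $z$ be the density (4) with all free coordinates set to zero. Consider four densities for the whole sample:

$$Q_1=g^{\otimes n},\quad Q_2=z^{\otimes n},\quad Q_3=\operatorname{ave}_uf_u^{\otimes n},\quad Q_4=\operatorname{ave}_u(f_u^{[r]})^{\otimes n}.$$

It suffices to prove

$$\int Q_k^2/Q_{k+1}\le e^{9\eta_j},\qquad k=1,2,3. \tag{26}$$

Indeed, let $\ell_k$ be $Q_k/f_o^{\otimes n}$ evaluated at the sample. By (26) and Markov's inequality, $\ell_{k+1}\ge\ell_k^2e^{-9\eta_j-x}$ with probability at least $1-e^{-x}$. Since $\ell_1=L_n(g)$ and $\ell_4=M_s$, these three bounds give (iv).

For $k=1$, use $z\ge3y/4$ and $\chi(z,y)=r$ to get $\chi^2(g,z)\le\frac43(2r)^2\le6r^2$. For $k=3$, use the joint convexity of $(p,p')\mapsto p^2/p'$ and $\chi^2(f_u,f_u^{[r]})\le r^2$. In both cases (26) follows from $nr^2\le\eta_j$.

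For $k=2$, let the observations have density $z$. Let $G_t$ be the likelihood ratio of $Q_3$ to $Q_2$ based on the first $t$ observations, so that the integral in (26) is $E_zG_n^{-1}$. Put $\theta=\operatorname{artanh}\tau$ and $W_i=\sum_{l\le t}\psi_i(Z_l)$. Let $t'\le t$ be the number of these observations that fall in free cells. Then

$$G_t=(\cosh\theta)^{-t'}\prod_{i\text{ free}}\cosh(\theta W_i).$$

Write $\bar u_i=\tanh(\theta W_i)$. If $Z_{t+1}$ falls in a free cell $E_i^\pm$, which has probability $1/(2N)$, then $G_{t+1}/G_t=1\pm\tau\bar u_i$. In the other cells the ratio is 1. Hence

$$E_z[G_t/G_{t+1}\mid Z_1,\dots,Z_t]\le1+\frac{2\tau^2}N\sum_{i\text{ free}}\bar u_i^2.$$

Since $\tanh^2x\le2\log\cosh x$ and $\log\cosh\theta\le\tau^2$,

$$\sum_{i\text{ free}}\bar u_i^2\le2\log G_t+2n\tau^2.$$

Combine these bounds, divide by $G_t$ and use $G_t^{-1}\log G_t\le1$. This gives

$$E_z(1+G_{t+1}^{-1})\le\Big(1+\frac{4\tau^2(1+n\tau^2)}N\Big)E_z(1+G_t^{-1}). \tag{27}$$

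Since $G_0=1$, $n\tau^2\le K^2\eta_j$ and $N=K^4\eta_j$, we obtain $E_zG_n^{-1}\le2e^{8\eta_j}\le e^{9\eta_j}$. ∎

### 4.2. Proof of Lemma 2

Suppose that the logarithms of the densities in a model lie in a linear space of dimension $m$ and are bounded by $L\ge1$. For $f,g$ in the model,

$$\tfrac12e^{-L/2}\|\log f-\log g\|_2\le d(f,g)\le\chi(f,g)\le e^{3L/2}\|\log f-\log g\|_2.$$

Let $T_j(r)$ be a maximal $re^{-3L/2}$-separated set for the $L_2$ distance between logarithms. It satisfies Assumption 1(i). By a comparison of volumes, a $d$-ball of radius $8r$ contains at most $(1+64e^{2L})^m\le e^{7Lm}$ of its points. So we may take $m_j=7Lm$. For splines, $m=k+q$, and $C_j=k+q+L$ satisfies $\sum_je^{-C_j}<1$.

Let $h$ be a spline with $\|\log f_o-h\|_\infty\le\delta\le1$. Then $g=e^h/\int e^h$ has $\|\log f_o-\log g\|_\infty\le2\delta$. So $\chi(f_o,g)=O(\delta)$, and $g$ lies in a model with any integer $L\ge\|\log f_o\|_\infty+2$.

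In the Hölder case, one can achieve $\delta=O(k^{-\beta})$ for a fixed $q>\beta$ [Schumaker (1981), Chapter 6]. In the analytic case, polynomial approximation gives $\delta=O(e^{-cq})$ with $k=0$, for some $c>0$. Optimizing in (6) gives the first two rates, and the third is immediate.

In the Hölder case, $B(t)\le Ct^{-\beta}$ for all $t\ge9$. Together with the lower bound on $b$, this gives (7) for large $R$. ∎

### 4.3. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Assumption 1 follows from Section 4.2, with $m=2^l$ and $C_j=2^l+L$. The density $P_lf_o$ belongs to $\mathcal F_{(l,M_0)}$, so

$$B(9M_02^l)\le e^{M_0/2}\|f_o-P_lf_o\|_2\le e^{M_0/2}\|f_o-e^{P_l\log f_o}\|_2\le e^{3M_0/2}e_l.$$

This gives the rate.

For $t\ge9$, let $l$ be the largest integer with $9\cdot2^l\le t$. Every model of complexity at most $t$ consists of histograms on $2^l$ bins. Hence

$$b(t)\ge\|\sqrt{f_o}-P_l\sqrt{f_o}\|_2\ge\tfrac12e^{-M_0/2}\|\log f_o-2\log P_l\sqrt{f_o}\|_2\ge\tfrac12e^{-M_0/2}e_l.$$

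So (7) holds with $R=M_02^{il_0}$, for any integer $i$ with $2^i\ge4e^{2M_0}$. ∎

*Proof of Lemma 4.* Suppose that the upper limit is less than $1/32$. Take $n$ large, and put $\delta^2=(\log\log n)/n$ and $\mathcal F=\mathcal F_{(l,L)}$. Let $\zeta$ equal 1 on the left half of each of the $2^l$ bins and $-1$ on the right half.

For $f\in\mathcal F$, the density $f_\delta=f(1+\delta\zeta)$ belongs to $\mathcal F_{(l+1,L+1)}$. As in Section 4.1.1, $\delta/2\le d(f_\delta,\mathcal F)\le\delta$. Let

$$S_n=\{g:\delta/4\le d(g,\mathcal F)\le5\delta/4\}.$$

This set contains the ball of radius $\delta/4$ around $f_\delta$. Markov's inequality therefore gives $E_{f_\delta}\pi_n'(S_n)\ge1/2$. By the Cauchy–Schwarz inequality,

$$\tfrac14\le(1+\delta^2)^nE_f\pi_n'(S_n)\le(\log n)\,E_f\pi_n'(S_n).$$

The prior is the average of the posterior, so

$$\pi'(S_n)=\int E_f\pi_n'(S_n)\,d\pi'(f)\ge\frac{\pi'(\mathcal F)}{4\log n}.$$

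Along $n=64^i$, the sets $S_n$ are eventually disjoint, while these lower bounds have an infinite sum. This is a contradiction. ∎

### 4.4. Proof of Theorem 2

In Section 4.1, replace $\sqrt f$ by $f$ and $L_2(\mu)$ by $L_2(\mu_X)$. Constants may now depend on $\sigma$. All atoms of the prior are bounded by 1. For $|f|,|g|\le1$,

$$D(p_f\|p_g)=\frac{d^2(f,g)}{2\sigma^2},\qquad\chi^2(p_f,p_g)=\int\big(e^{(f-g)^2/\sigma^2}-1\big)d\mu_X\le Cd^2(f,g). \tag{28}$$

Thus $E[-\log L_n(g_*)]\le Cn\varepsilon^2$ and $EL_n(g_*)^{-1}\le e^{Cn\varepsilon^2}$. These supply the bounds on $L_n(g_*)$ used in Section 4.1, with different constants. It remains to check Lemmas 1 and 7.

1. In Lemma 1, put $f_{i+1}=f_i+\delta_i\zeta_i$, where $\int\zeta_i(f_i-g)\,d\mu_X=0$ for $g\in\mathcal G$. Then $d(f_{i+1},g)\ge\delta_i$, and the rest of the proof is unchanged.

2. Let $Q$ be a distribution on atoms. For fixed $X$, apply the Cauchy–Schwarz inequality to the difference of the conditional means of $Y$ under $p_{f_o}$ and $\int p_f\,dQ$. Both conditional second moments are at most $1+\sigma^2$. So the squared Hellinger distance between the two joint densities is at least

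   $$d^2\Big(f_o,\int f\,dQ\Big)\Big/\{4(1+\sigma^2)\}.$$

   Take $c_0=1/\{8(1+\sigma^2)\}$. With $d(f_u,y)=\tau$ and (28), this proves Lemma 7(i).

3. Part (ii) follows as before, since the $\psi_i$ are orthogonal with squared norm $1/N$. In part (iii), each $\psi_i$ is orthogonal to $y-g$, so $d^2(F',g)\ge d^2(y,g)+r^2$. Again $d(F,f_o)\ge q_s/4$, and item 2 applies to each predictive density.

4. In part (iv), form the $Q_k$ from the densities $p_f$. For $k=1,3$, (28) gives (26) with a constant $C$ in place of 9. For $k=2$, put $\theta=\tau/\sigma$ and $W_i=\sum_{l\le t}\psi_i(X_l)(Y_l-z(X_l))/\sigma$. Then

   $$G_t=e^{-t'\theta^2/2}\prod_{i\text{ free}}\cosh(\theta W_i),\qquad\sum_{i\text{ free}}\bar u_i^2\le2\log G_t+n\theta^2,$$

   where $\bar u_i=\tanh(\theta W_i)$. Condition on the past and on $X_{t+1}$ lying in the $i$th free pair of cells. By the symmetry of a standard normal $\xi$, the conditional mean of $G_t/G_{t+1}$ is

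   $$e^{\theta^2/2}E\frac{\operatorname{sech}(\theta\xi)}{1-\bar u_i^2\tanh^2(\theta\xi)}\le e^{\theta^2/2}E\big[\operatorname{sech}(\theta\xi)+\bar u_i^2\sinh^2(\theta\xi)\big]\le1+C(\tau^4+\tau^2\bar u_i^2).$$

   The last step uses $\operatorname{sech}x\le1-x^2/2+x^4/4$. So (27) holds with the factor $1+C\tau^4+C\tau^2(1+n\tau^2)/N$. Since $n\tau^4\le nr^2\le\eta_j$, we get $E_zG_n^{-1}\le e^{C\eta_j}$.

None of the constants in these four items depends on $K$, so Section 4.1 applies. ∎

### 4.5. Proof of Lemma 5

Let $T_j(r)$ be a maximal $r$-separated subset of $\mathcal F_j$. A ball of radius $8r$ contains at most $33^{k+q}\le e^{4(k+q)}$ of its points. The choice $C_j=k+q$ gives $\sum_je^{-C_j}<1$.

If a spline $h$ satisfies $\|f_o-h\|_\infty\le\delta$, then $h/(1+2\delta)$ is bounded by $1/2$ and lies within $2\delta$ of $f_o$. Hence $b(t)=O(t^{-\beta})$, and both assertions follow as in Section 4.2. ∎

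## References

*Adaptive deep credible sets* (2026). Preprint, arXiv:2612.34116.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37**.

Belitser, E. (2017). On coverage and local radial rates of credible sets. *Ann. Statist.* **45**.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**.

Birgé, L. (2015). About the non-asymptotic behaviour of Bayes estimators. *J. Statist. Plann. Inference* **166**.

Gao, C. and Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.* **44**.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**.

Ghosal, S., Lember, J. and van der Vaart, A. W. (2008). Nonparametric Bayesian model selection and averaging. *Electron. J. Stat.* **2**.

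Han, Q. (2021). Oracle posterior contraction rates under hierarchical priors. *Electron. J. Stat.* **15**.

Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* **43**.

Huang, T.-M. (2004). Convergence rates for posterior distributions and adaptive estimation. *Ann. Statist.* **32**.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**.

Lember, J. and van der Vaart, A. W. (2007). On universal Bayesian adaptation. *Statist. Decisions* **25**.

Ray, K. (2017). Adaptive Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.* **45**.

Robins, J. and van der Vaart, A. W. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34**.

Rousseau, J. and Szabó, B. (2020). Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Ann. Statist.* **48**.

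Schumaker, L. L. (1981). *Spline Functions: Basic Theory*. Wiley.

Shen, X. and Wasserman, L. (2001). Rates of convergence of posterior distributions. *Ann. Statist.* **29**.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* **43**.

van der Pas, S. and Grünwald, P. (2018). Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection. *Statist. Sinica* **28**.

Vol'berg, A. L. and Konyagin, S. V. (1988). On measures with the doubling condition. *Math. USSR-Izv.* **30**.

Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32**.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? *Biometrika* **92**.
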